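# Individualized Multi-directional Variable Selection with More Covariates than Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the multi-directional separation penalty (MDSP) of Tang, Xue and Qu for $N$ individuals with $m$ measurements each and $p$ individualized covariates. Their strong oracle property concerns some local minimizer, a fixed $p$ and two subgroups per covariate. We prove that the *global* minimizer equals the oracle estimator, for diverging $p$ and any bounded number of subgroups, and we find the exact rates at which $N$ and $p$ may diverge. With two subgroups the conditions are $\log N\le(1-\kappa)J$ and $p\le(1-\kappa)\frac m2\log_2 m$, where $\kappa>0$ is arbitrary and $J$ is an explicit information number of order $m$. In particular, $p$ can be much larger than $m$ without any sparsity. The subgroup effects are unknown, the minimization is unconstrained, and measurements may be correlated within individuals. Under Gaussian errors, no method identifies the subgroups when either bound is exceeded by a constant factor.

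## 1 Introduction

Individualized models are most useful when each person has many candidate predictors and few measurements. A longitudinal genetic study, for instance, may record many markers over a short series of visits, and a marker may matter for some participants only. A separate regression for each participant is then not identifiable, so information has to be shared across the population.

Tang, Xue and Qu [13] proposed the MDSP for this purpose. It shrinks each individualized coefficient towards zero or towards an unknown effect shared by a subgroup, and the subgroups may change from one covariate to the next. Their main result, Theorem 3 of [13], states that some local minimizer equals the oracle estimator with probability tending to one. For sub-Gaussian errors it requires $\log N=o(\tau_m)$, where $\tau_m$ is the smallest eigenvalue of the information matrix of the unpenalized model. The dimension $p$ is fixed, and the theorem does not say which local minimizer is the good one. They leave diverging $p$ open and suggest starting from an individual-wise Lasso, which would require sparse coefficients.

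Other approaches to latent subgroups include grouped least squares [3], concave fusion [10] and binary segmentation of individual estimates [8]. The closest is that of Cytrynbaum [5], who gives each block of covariates its own latent type. He proves oracle equivalence of a global least squares estimator in fixed dimension, over a compact parameter space, with all types recovered when $N$ is polynomial in $m$. More recently, Zhu, Jin and Han [15] allow $p>m$, but assume a bounded number of clusters, a bounded number of nonzero coefficients and $\log N=o(m)$. Li and Li [9] study pairwise fusion when the tasks that depart from a common coefficient vary with the predictor. We know of no oracle result for covariate-specific subgroups with dense coefficients and $p\gg m$.

This paper makes three contributions.

1. We show that the global MDSP minimizer is the oracle estimator and is unique up to the order of the subgroup labels. The result covers the multi-subgroup model formulated in [13].
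2. We determine the admissible growth of both $N$ and $p$, with exact constants. For standard normal covariates, two subgroups, error variance $\sigma^2$ and smallest effect $\Delta$, the required number of measurements is
$$
m^*=\max\left\{\frac{2\log N}{\log\{1+\Delta^2/(4\sigma^2)\}},\ \frac{2p}{\log_2(2p)}\right\},\tag{1}
$$
provided $N\gg\log^3m$. Not knowing the subgroup effects costs nothing to first order.
3. We allow the tuning parameter to be as small as a constant multiple of $\sqrt{m\log(Nm)}$, with no upper limit, and we show that a logarithmic factor is necessary.

Section 2 describes the model and the estimator. Section 3 states the results, and Section 4 discusses their limits. All proofs are in Appendix A.

## 2 Model Framework and Methodology

### 2.1 Heterogeneous regression model

For $i=1,\dots,N$ we observe
$$
y_i=X_i\beta_i^0+Z_i\alpha^0+\varepsilon_i\in\mathbb R^m,
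$$
where $X_i=(x_{i1},\dots,x_{ip})$ is $m\times p$ and $Z_i$ is $m\times q$, with $q\ge0$. As in [13], serial correlation is handled by nonrandom positive definite working covariance matrices $V_i$. We premultiply $y_i,X_i,Z_i,\varepsilon_i$ by $V_i^{-1/2}$ and keep the same symbols. Write $W_i=(X_i,Z_i)$.

Covariate $k$ has a known number $B_k$ of effect levels, $\gamma_{k0}=0,\gamma_{k1},\dots,\gamma_{k,B_k-1}$. Individual $i$ has an unknown *pattern*
$$
\omega_i^0\in\Omega=\prod_{k=1}^p\{0,\dots,B_k-1\},
$$
and $\beta_{ik}^0=\gamma^0_{kj}$ when $\omega^0_{ik}=j$. The subgroups are $\mathcal G_k^{(j)}=\{i:\omega_{ik}^0=j\}$.

Collect the nonzero-label levels and $\alpha$ in $\theta=(\gamma,\alpha)\in\mathbb R^d$, where $d=\sum_k(B_k-1)+q$. Define the linear map
$$
P_\omega\theta=(\gamma_{1\omega_1},\dots,\gamma_{p\omega_p},\alpha)\in\mathbb R^{p+q},
$$
which has norm at most one. Then $y_i=W_iP_{\omega_i^0}\theta^0+\varepsilon_i$.

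### 2.2 Multi-directional separation penalty

The MDSP objective is
$$
Q_\lambda(\theta,\beta)=\frac12\sum_{i=1}^N\|y_i-X_i\beta_i-Z_i\alpha\|^2+\lambda\sum_{i=1}^N\sum_{k=1}^p\min_{0\le j<B_k}|\beta_{ik}-\gamma_{kj}|,
$$
minimized over all $\theta\in\mathbb R^d$ and $\beta\in\mathbb R^{Np}$. For $B_k=2$ this is objective (3) of [13]. It is invariant under *relabeling*, by which we mean permuting $\gamma_{k1},\dots,\gamma_{k,B_k-1}$ for each $k$.

The oracle estimator $\hat\theta^{or}$ minimizes
$$
L^{or}(\theta)=\frac12\sum_i\|y_i-W_iP_{\omega_i^0}\theta\|^2,
$$
and $\hat\beta_{ik}^{or}=\hat\gamma^{or}_{kj}$ for $i\in\mathcal G_k^{(j)}$.

### 2.3 Comparison with existing recovery results

If $\theta^0$ were known, each individual would pose a regression problem with finitely many candidate coefficient vectors. The limits of such problems are well studied [7, 11, 12, 14], and are often given by the ratio of an entropy to a Gaussian channel capacity. The second term of (1) is such a ratio. The quantity $2p/\log_2p$ already occurs in the coin-weighing problem of Erdős and Rényi [6]. The first term of (1) is a Chernoff-type condition, as in community detection [1]. We claim no novelty for these principles, and our lower bounds use standard arguments.

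The difficulty here is that the levels are unknown and no individual can estimate them. A candidate with small levels can fit the noise of individuals whose true effects vanish. A candidate with very large levels can exploit the null space of $X_i$. The proof has to exclude both without losing a constant in (1).

## 3 Theory

### 3.1 Framework and regularity conditions

All limits are taken as $m\to\infty$, and every other quantity may depend on $m$ unless it is called a constant. Logarithms are natural unless a base is shown. The Euclidean and operator norms are written $\|\cdot\|$. For a constant $K\ge2$ we use the following conditions.

**(A1)** The variables $W_1,\varepsilon_1,\dots,W_N,\varepsilon_N$ are independent, and $Ee^{x^T\varepsilon_i}\le e^{\|x\|^2/2}$ for all $x\in\mathbb R^m$.

**(A2)** $E\exp(-\|W_iv\|^2/8)\le(1+\|v\|^2/K)^{-m/2}$ for all $v\in\mathbb R^{p+q}$.

**(A3)** $E\exp(\|W_iv\|^2/K)\le e^m$ for all unit vectors $v$.

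**(A4)** $2\le B_k\le K$, $|\gamma_{kj}^0|\le K$, and $|\gamma^0_{kj}-\gamma^0_{kj'}|\ge1/K$ for $0\le j<j'<B_k$.

**(A5)** $|\mathcal G_k^{(j)}|\ge N/K$ for all $k$ and all $j\ge1$.

Condition (A1) allows dependence within $\varepsilon_i$. For Gaussian errors it says that $V_i$ dominates the true covariance, which can be arranged by rescaling $V_i$. The null subgroups may be empty, and the memberships are otherwise unrestricted.

**Remark 1.** Conditions (A2) and (A3) hold for a suitable $K$ in each of the following cases.

(a) $W_i$ is nonrandom and the eigenvalues of $W_i^TW_i/m$ are bounded away from zero and infinity. Use $e^{-x}\le(1+x)^{-1}$.

(b) The entries of $W_i$ are jointly normal and centered, and their covariance matrix has eigenvalues bounded away from zero and infinity. If $W_iv\sim N(0,\Gamma)$, the two expectations are $\det(I_m+\Gamma/4)^{-1/2}$ and $\det(I_m-2\Gamma/K)^{-1/2}$.

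(c) The rows of $W_i$ are independent, and their unit linear combinations $\zeta$ have uniformly bounded densities and sub-Gaussian norms. Given the density bound, $Ee^{-x^2\zeta^2/8}$ is largest for a centered uniform law. For that law it is at most $(1+x^2/K)^{-1/2}$.

Cases (b) and (c) permit $p>m$.

Two numbers govern the results. The first is the pattern entropy $H=\log|\Omega|=\sum_k\log B_k$. The second is the information $J$, defined by
$$
J_i=\min_{\omega\ne\omega'}\Big[-\log E\exp\big\{-\|W_i(P_\omega-P_{\omega'})\theta^0\|^2/8\big\}\Big],\qquad e^{-J}=\frac1N\sum_{i=1}^Ne^{-J_i}.
$$
For standard normal errors, $J_i$ is the smallest Bhattacharyya distance between the laws of $(W_i,y_i)$ under two patterns. By Jensen's inequality, (A3) gives $E\|W_iv\|^2\le Km\|v\|^2$. A second use of Jensen's inequality, together with (A2) and (A4), gives
$$
\tfrac m2\log(1+K^{-3})\le J_i,\,J\le K^3m/8.\tag{2}
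$$

### 3.2 Global oracle property

**Theorem 1.** *Assume (A1)–(A5). Fix $\kappa\in(0,1)$ and suppose that*
$$
\log N\le(1-\kappa)J,\qquad H\le(1-\kappa)\frac m2\log m,\qquad q\le m\log m.\tag{3}
$$
*There is a constant $A=A(K,\kappa)$ with the following property. If*
$$
\lambda^2\ge Am\log(Nm)\qquad\text{and}\qquad N\min(\lambda,m)^2\ge A\,d(m+d)\log m,\tag{4}
$$
*then, with probability tending to one, the oracle estimator is unique, and the global minimizers of $Q_\lambda$ are exactly $(\hat\theta^{or},\hat\beta^{or})$ and its relabelings.*

The oracle estimator has zero penalty. The conclusion therefore holds on the same event for every larger $\lambda$.

The second condition in (4) is mild. For bounded $d$ it follows from the first after enlarging $A$. For $\lambda\ge m$ it holds throughout the range (3) once $N$ exceeds a constant multiple of $\log^3m$. Some growth of $N$ is unavoidable, because uniqueness of the oracle estimator requires $Nm\ge d$.

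Consider the setting of [13] with fixed $p$ and $q$, a design as in Remark 1(a), and $\tau_m\asymp m$. Theorem 1 replaces a local minimizer by the global one, and replaces $\log N=o(m)$ by $\log N\le(1-\kappa)J$. It also applies when $p>m$, where the unpenalized information matrix is singular and Theorem 3 of [13] gives nothing.

**Corollary 1 (Uniform selection and subgroup identification).** *Under the conditions of Theorem 1, with probability tending to one, every global minimizer satisfies, for all $i,i',k$,*
$$
\hat\beta_{ik}=0\iff\beta_{ik}^0=0,\qquad \hat\beta_{ik}=\hat\beta_{i'k}\iff\beta_{ik}^0=\beta_{i'k}^0 .
$$

### 3.3 Optimality of the divergence rates and of the tuning

Let $\mathcal W$ be the set of arrays $\omega^0=(\omega^0_1,\dots,\omega^0_N)$ with $|\mathcal G_k^{(j)}|\ge N/(4B_k)$ for all $k$ and $j$. These arrays satisfy (A5) with $4K$ in place of $K$.

**Theorem 2.** *Assume (A1)–(A4), $\varepsilon_i\sim N(0,I_m)$ and $N\ge2K$. Fix $\kappa>0$ and suppose that*
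$$
\log N\ge(1+\kappa)J\qquad\text{or}\qquad H\ge(1+\kappa)\frac m2\log m .
$$
*Then*
$$
\sup_{\hat\omega}\min_{\omega^0\in\mathcal W}P(\hat\omega=\omega^0)\to0,
$$
*even if the estimator $\hat\omega$ is given $\theta^0$.*

Thus neither of the first two bounds in (3) can be improved. This holds for every design and every $\theta^0$ allowed by the conditions, and for correlated Gaussian errors with correctly specified $V_i$. For example, suppose the unweighted design has independent $N(0,\Sigma)$ rows and $V_i=V$. Then
$$
J=\tfrac12\log\det\big(I_m+\tfrac14\Delta_\Sigma^2V^{-1}\big),\qquad \Delta_\Sigma=\min_{\omega\neq\omega'}\|\Sigma^{1/2}(P_\omega-P_{\omega'})\theta^0\|.\tag{5}
$$

**Corollary 2 (Exact threshold in the independent model).** *Let $B_k=2$ for all $k$, and assume (A4), $q\le m\log m$ and $N/\log^3m\to\infty$. Before weighting, let the covariates be independent $N(0,1)$ and the errors independent $N(0,\sigma^2)$, independent of the covariates, with $\sigma$ constant. Take $V_i=\sigma^2I_m$, and define $m^*$ by (1) with $\Delta=\min_k|\gamma^0_{k1}|$. Fix $\kappa\in(0,1)$.*

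(i) *If $m\ge(1+\kappa)m^*$ and (A5) holds, the conclusion of Theorem 1 holds for all $\lambda\ge A'm$, where $A'$ is a constant.*

(ii) *If $m\le(1-\kappa)m^*$, the conclusion of Theorem 2 holds.*

The last result concerns the lower limit on $\lambda$.

**Proposition 1.** *Let $q=0$, $\varepsilon_i\sim N(0,I_m)$ and $Np\to\infty$, and assume (A1). Suppose that $\beta_i^0=0$ for at least $N/2$ individuals. Suppose also that either the entries of $X_i$ are independent $N(0,1)$, or $p=1$ and $X_i=(1,\dots,1)^T$. If $\lambda^2\le\frac12m\log(Np)$, then with probability tending to one no local minimizer of $Q_\lambda$ has $\beta_i=0$ for all of these individuals.*

The first condition in (4) is therefore of the right order whenever $\log m=O(\log(Np))$.

The proposition also shows that the rate conditions printed in Theorem 3(ii) of [13] need a logarithmic correction. In the constant design $\tau_m=m$. The choices $\log N\sim m^{1/2}$ and $\lambda=m^{3/5}$ satisfy $\log N=o(\tau_m)$ and $\sqrt{\tau_m}\ll\lambda\ll\tau_m$, yet the oracle estimator is not a local minimizer.

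## 4 Discussion

Sharing effect levels across individuals can take the place of sparsity. With two subgroups per covariate, the global MDSP estimator correctly classifies nearly $\frac12\log_2m$ coefficients per measurement, simultaneously for exponentially many individuals. No procedure can do better to first order.

The results concern the estimator and not its computation. We do not claim that ADMM, or any polynomial-time method, finds the global minimizer in this range.

Our conditions also do not contain every case considered in [13]. We do not treat errors with only two moments, which is part (i) of their theorem. Condition (A2) excludes covariates that are constant within an individual and hence collinear there, and (A5) excludes nonzero subgroups of vanishing proportion. Adapting to unknown $B_k$ remains open.

## Appendix A: Proofs

In Sections A.1–A.4 the conditions of Theorem 1 hold and $m$ is large. The constants $c,C$, with or without subscripts, depend only on $K$ and $\kappa$, and never on $A$. We enlarge $A$ finitely many times. After subtracting $Z_i\alpha^0$ from $y_i$, we may assume $\alpha^0=0$. Put
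$$
\Lambda=\min(\lambda,m),\qquad M=\frac{\Lambda^2}{m+d},\qquad \eta=\frac\kappa2,\qquad a=(32K^3)^{-1/2},
$$
$$
C_0=\log(5K),\qquad T=16KC_0m .
$$
Conditions (2)–(4) give
$$
p\le m\log m,\qquad p+q\le d\le Km\log m,\qquad \log N\le K^3m/8,\qquad\lambda^2\ge Ap,
$$
$$
\Lambda^2\ge m\log m,\qquad (K+1)^{-1}\le M\le\Lambda,\qquad NM\ge Ad\log m.
$$
We use these inequalities without further comment.

### A.1 The profile objective

Write $v_i(\omega,\theta)=P_\omega\theta-P_{\omega_i^0}\theta^0$, and define
$$
f_i(v)=\min_{u\in\mathbb R^p}\big\{\|\varepsilon_i-W_iv-X_iu\|^2+2\lambda\|u\|_1\big\}-\|\varepsilon_i\|^2,\qquad F_i(\theta)=\min_{\omega\in\Omega}f_i(v_i(\omega,\theta)).
$$
Substituting $\beta_i=(\gamma_{k\omega_k})_k+u$ shows that
$$
2\min_\beta Q_\lambda(\theta,\beta)=\sum_i\|\varepsilon_i\|^2+\sum_iF_i(\theta).\tag{6}
$$
Also $F_i(\theta^0)\le f_i(0)\le0$ and $F_i\ge-\|\varepsilon_i\|^2$.

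**Lemma 1.** *We have $Ee^{\|\varepsilon_i\|^2/4}\le2^{m/2}$. For a suitable $C_1\ge1$, the event $\mathcal E$ on which*
$$
\|\varepsilon_i\|^2\le C_1m,\quad\|x_{ik}\|^2\le C_1m,\quad\|W_i\|^2\le C_1(m+d),\quad|x_{ik}^T\varepsilon_i|\le\lambda/2\qquad\text{for all }i,k
$$
*has probability tending to one. On $\mathcal E$, the functions $f_i\wedge T$ and $F_i\wedge T$ are Lipschitz with constant $C_2\sqrt{m(m+d)}$.*

*Proof.* Let $g\sim N(0,I_m)$ be independent of $\varepsilon_i$. By (A1),
$$
Ee^{\|\varepsilon_i\|^2/4}=Ee^{g^T\varepsilon_i/\sqrt2}\le Ee^{\|g\|^2/4}=2^{m/2}.
$$
By Markov's inequality and (A3), the first three bounds fail for given $i,k$ with probabilities at most
$$
2^{m/2}e^{-C_1m/4},\qquad e^{m-C_1m/K},\qquad 5^de^{m-C_1(m+d)/(4K)}.
$$
The third uses a $1/2$-net of the unit sphere. Since $\log(Np)\le Cm$, a union bound applies for large $C_1$. Given a design that obeys the second bound, the fourth fails with probability at most $2e^{-\lambda^2/(8C_1m)}$. This is at most $2(Nm)^{-4}$ once $A\ge32C_1$, so a union bound applies again.

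The function $(f_i+\|\varepsilon_i\|^2)^{1/2}$ is an infimum of $\|W_i\|$-Lipschitz functions. Hence $f_i\wedge T$ is Lipschitz with constant $2(T+\|\varepsilon_i\|^2)^{1/2}\|W_i\|$. The same holds for $F_i\wedge T$, because $\|P_\omega\|\le1$. ∎

The next lemma removes the continuous variable $u$. It uses randomized rounding in the manner of Maurey, as developed for $\ell_1$ penalties by Barron, Huang, Li and Luo [2]; see also [4].

Let $b=\lambda/(C_1m)$, and define
$$
\bar f_i(v)=\min_{u\in b\mathbb Z^p}\big\{\|\varepsilon_i-W_iv-X_iu\|^2+\lambda\|u\|_1\big\}-\|\varepsilon_i\|^2,\qquad\bar F_i(\theta)=\min_\omega\bar f_i(v_i(\omega,\theta)).
$$
Define also the increasing function
$$
\psi(x)=\min\Big\{\frac m2\log\Big(1+\frac{x^2}{4K}\Big),\ \frac{\lambda x}{16}\Big\},\qquad x\ge0.
$$

**Lemma 2.** *On $\mathcal E$ we have $f_i\ge\bar f_i$ everywhere. For each nonrandom $v$,*
$$
Ee^{-\bar f_i(v)/4}\le Ee^{-\|W_iv\|^2/8}+N^{-1}e^{-\psi(\|v\|)}\le(1+N^{-1})e^{-\psi(\|v\|)}.\tag{7}
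$$

*Proof.* Given $u$, round its coordinates independently and without bias to adjacent points of $b\mathbb Z$, obtaining $U$. Then $E|U_k|=|u_k|$ and $\operatorname{Var}(U_k)\le b|u_k|$. On $\mathcal E$, averaging over $U$ gives, for every $r$,
$$
E_U\{\|r-X_iU\|^2+\lambda\|U\|_1\}\le\|r-X_iu\|^2+(C_1mb+\lambda)\|u\|_1.
$$
Since $C_1mb=\lambda$, the first claim follows.

For nonrandom $w$, condition (A1) gives
$$
E\exp\{-(\|\varepsilon_i-W_iw\|^2-\|\varepsilon_i\|^2)/4\}\le Ee^{-\|W_iw\|^2/8}.
$$
Bound $e^{-\bar f_i(v)/4}$ by the sum over $u\in b\mathbb Z^p$, and apply this inequality with $w=v+(u,0)$. The term $u=0$ gives the first term in (7).

For any other $u$, either $\|w\|\ge\|v\|/2$ or $\|u\|_1\ge\|v\|/2$. By (A2), its contribution is at most
$$
e^{-\lambda\|u\|_1/4}(1+\|w\|^2/K)^{-m/2}\le e^{-\lambda\|u\|_1/8}e^{-\psi(\|v\|)}.
$$
Since $e^{-\lambda b/8}\le(Nm)^{-4}$,
$$
\sum_{u\in b\mathbb Z^p\setminus\{0\}}e^{-\lambda\|u\|_1/8}\le\{1+4(Nm)^{-4}\}^p-1\le N^{-1}.
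$$
The second inequality in (7) follows from (A2). ∎

### A.2 Separation of patterns at the true parameter

Let $n_h$ be the number of patterns at Hamming distance $h$ from a given pattern. Then $n_h\le\min\{e^H,\binom phK^h\}$.

**Lemma 3.** *We have*
$$
\xi:=\sum_{h=1}^pn_he^{-(1-\eta)\psi(a\sqrt h)}\le e^{-c_1\Lambda}.
$$

*Proof.* We treat the two branches of $\psi$ separately.

For the linear branch, the inequality $\log(ex)\le2\sqrt x$ gives
$$
\log n_h\le h\log(eKp/h)\le2\sqrt{Kph}\le2\sqrt{K/A}\,\lambda\sqrt h .
$$
For large $A$, each term is therefore at most $e^{-a\lambda/64}$.

For the logarithmic branch, first let $h\le m/\log^2m$. Then $\log n_h\le h\log(Kp)=o(m)$, and the term is at most $e^{-cm}$. For $h>m/\log^2m$, condition (3) gives
$$
n_h\Big(1+\frac{a^2h}{4K}\Big)^{-(1-\eta)m/2}\le m^{(1-\kappa)m/2}\,m^{-(1-\eta-o(1))m/2}\le m^{-\kappa m/5}.
$$
Summing over $h$ costs a factor $2p=e^{o(\Lambda)}$. ∎

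**Lemma 4.** *There is $c_2\in(0,1]$ such that, with probability tending to one,*
$$
f_i(v_i(\omega,\theta^0))\ge c_2\Lambda\qquad\text{for all }i\text{ and all }\omega\ne\omega_i^0 .
$$

*Proof.* By Lemmas 1 and 2, it suffices to prove this for $\bar f_i$. If $\omega$ is at distance $h$ from $\omega_i^0$, then $\|v_i(\omega,\theta^0)\|\ge\sqrt h/K\ge a\sqrt h$. By Markov's inequality and (7), the failure probability is at most
$$
e^{c_2\Lambda/4}\Big\{\xi+\sum_i\sum_{\omega\ne\omega_i^0}Ee^{-\|W_iv_i(\omega,\theta^0)\|^2/8}\Big\}.
$$

Choose a constant $h_0$ with $(1+h_0/K^3)^{\eta m/2}\ge N$. This is possible because $\log N\le K^3m/8$. By (A2), each term with $h>h_0$ is at most
$$
(1+h/K^3)^{-m/2}\le N^{-1}e^{-(1-\eta)\psi(a\sqrt h)}.
$$
These terms contribute at most $\xi$ in total. The terms with $h\le h_0$ contribute at most
$$
h_0(Kp)^{h_0}\sum_ie^{-J_i}=e^{o(m)}Ne^{-J}\le e^{-\kappa J+o(m)}.
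$$
By (2) and Lemma 3, the expression in braces is at most $e^{-c\Lambda}$. Take $c_2=\min(c,1)$. ∎

### A.3 Exclusion of distant parameters

Set
$$
\delta=\min\Big\{\frac1{4K},\frac1{4C_1},\frac{c_2}{3C_2}\Big\},\qquad t=\frac{\delta\Lambda}{\sqrt{m(m+d)}}\le\delta .
$$
Let $\rho(\theta)$ be the Euclidean distance from $\theta$ to the set of relabelings of $\theta^0$.

**Lemma 5.** *There is $c_3>0$ such that, for every nonrandom $\theta$ with $\rho(\theta)\ge t$,*
$$
E\exp\Big\{-\frac14\sum_i\big(\bar F_i(\theta)\wedge T\big)\Big\}\le e^{1-c_3NM}.
$$

*Proof.* The left side equals $\prod_i\Psi_i$, where
$$
\Psi_i=Ee^{-(\bar F_i(\theta)\wedge T)/4}\le Ee^{-\bar F_i(\theta)/4}+e^{-T/4}.
$$
We use two elementary facts.

First, let $h$ denote the Hamming distance from $\omega$ to $\omega_i^0$. If $\|v_i(\omega,\theta)\|\ge\max(x,a\sqrt h)$ for all $\omega$, then summing (7) over $\omega$ gives
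$$
Ee^{-\bar F_i(\theta)/4}\le(1+N^{-1})(1+\xi)e^{-\eta\psi(x)}.\tag{8}
$$

Second, if $N$ numbers in $[0,x]$ have average at least $x/K$, then at least $N/(2K)$ of them are at least $x/(2K)$.

Let $S$ be the set of covariates $k$ for which some true level $\gamma^0_{kj}$, $j\ge1$, is farther than $1/(4K)$ from all of $\gamma_{k0},\dots,\gamma_{k,B_k-1}$. Put $s=|S|$.

For $k\notin S$, condition (A4) forces the true nonzero levels to be matched with distinct candidate levels having nonzero labels. Since $\bar F_i$ is invariant under relabeling, we may assume
$$
|\gamma_{kj}-\gamma^0_{kj}|\le1/(4K)\qquad\text{for all }j\text{ and all }k\notin S .
$$
For such $k$, the $k$th coordinate of $v_i(\omega,\theta)$ has absolute value at most $1/(4K)$ if $\omega_k=\omega_{ik}^0$, and at least $3/(4K)$ otherwise.

*Case 1: $s=0$.* Let $D=\|\theta-\theta^0\|\ge t$ and $D_i=\|P_{\omega_i^0}(\theta-\theta^0)\|\le D$. Then $\|v_i(\omega,\theta)\|\ge\max(D_i,a\sqrt h)$ for all $\omega$.

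By (A5), the average of the $D_i^2$ is at least $D^2/K$. So at least $N/(2K)$ individuals have $D_i\ge x:=t/\sqrt{2K}$. Apply (8) with this $x$ to those individuals, and with $x=0$ to the others. Since $T/4\ge m+\psi(t/\sqrt{2K})$,
$$
\sum_i\log\Psi_i\le1+N(\xi+e^{-m})-\frac{\eta N}{2K}\,\psi\big(t/\sqrt{2K}\big).
$$
Now $\psi(t/\sqrt{2K})\ge c\min(mt^2,\lambda t)\ge c\delta^2M$, while $\xi+e^{-m}=o(M)$. This proves the bound in this case.

*Case 2: $s\ge1$.* We first bound what any individual can gain. There are at most $K^s$ choices of labels on $S$. If $\omega$ and $\omega_i^0$ differ in $h'$ places outside $S$, then $\|v_i(\omega,\theta)\|\ge a\sqrt{h'}$. Thus (7) gives
$$
\Psi_i\le2K^s(1+\xi)+1\le5K^s.
$$
Also $\bar F_i\ge-\|\varepsilon_i\|^2$, so Lemma 1 gives $\Psi_i\le2^{m/2}+1$. Hence, for every $i$,
$$
\log\Psi_i\le C_0\min(s,m).\tag{9}
$$

We next show that a fixed fraction of the individuals lose much more. For each $k\in S$ choose an unmatched level $j_k\ge1$, and let $s_i$ be the number of $k\in S$ with $\omega_{ik}^0=j_k$. By (A5), the average of the $s_i$ is at least $s/K$. So at least $N/(2K)$ individuals have $s_i\ge s/(2K)$. For these individuals and every $\omega$,
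$$
\|v_i(\omega,\theta)\|^2\ge\frac{s_i+h'}{16K^2}\ge a^2(s+h')\ge a^2\max(s,h).
$$
By (8), they satisfy $\Psi_i\le5e^{-\chi}$, where $\chi=\min\{\eta\psi(a\sqrt s),T/4\}$.

We claim that $\chi\ge4KC_0\min(s,m)$ for all $1\le s\le p$. There are three quantities to check.

- For $T/4$, the claim is the definition of $T$.
- For the linear branch of $\psi$, we have $\lambda\sqrt s\ge\sqrt A\,s$, so it suffices to take $A$ large.
- The logarithmic branch is at least $cm$, which suffices for $s\le\sqrt m$. For $s>\sqrt m$ it is at least $cm\log m$.

Combining the claim with (9) and $\log5\le C_0$ gives
$$
\sum_i\log\Psi_i\le NC_0\min(s,m)-\frac{N\chi}{2K}\le-\frac{N\chi}{4K}\le-cN\Lambda\le-cNM .\qquad∎
$$

It remains to control arbitrarily large levels. Let $R=m^5$. Call individual $i$ *exceptional for* $\theta$ if some pattern $\omega$ satisfies both $\|P_\omega\theta\|_\infty>R$ and $f_i(v_i(\omega,\theta))\le T$.

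**Lemma 6.** *With probability tending to one, every $\theta\in\mathbb R^d$ has at most $9d/m$ exceptional individuals.*

*Proof.* Work on $\mathcal E$, and let $i$ be exceptional through $\omega$. There is then a vector $u$ with
$$
\|\varepsilon_i-W_iv_i(\omega,\theta)-X_iu\|\le C\sqrt m,\qquad\|u\|_1\le Cm/\lambda\le C\sqrt m .
$$
Hence $\|X_iu\|\le Cm$. Also $\|W_iP_{\omega_i^0}\theta^0\|\le C\sqrt{(m+d)p}\le Cm\log m$. It follows that $\|W_iP_\omega\theta\|\le m^2$. The vector $z=P_\omega\theta/\|P_\omega\theta\|_\infty$ therefore satisfies $\|W_iz\|\le m^{-3}$.

We approximate all these normalized vectors at once. Sort the coordinates of $\theta$ by decreasing absolute value. Record the order, the signs, and the ratios $r_1,\dots,r_{d-1}\in[0,1]$ of each absolute value to the preceding one. Zero coordinates get a positive sign, and $0/0=0$. Round each ratio up to a positive multiple of $m^{-6}$.

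Let $\theta'$ have the recorded order and signs, the rounded ratios, and $\|\theta'\|_\infty=1$. The number of possible vectors $\theta'$ is at most $d!\,2^dm^{6d}\le m^{8d}$.

Let $\nu_0$ be the first sorted position selected by $P_\omega$. The entry of $z$ that comes from a selected position $\nu$ is $\pm\prod_{\nu_0\le j<\nu}r_j$. The corresponding entry of $z'=P_\omega\theta'/\|P_\omega\theta'\|_\infty$ is the same signed product of the rounded ratios. Thus $\|z-z'\|\le d^{3/2}m^{-6}$. Since $\|W_i\|d^{3/2}\le m^3$, we obtain
$$
\|W_iz'\|\le2m^{-3}.\tag{10}
$$

Now fix $\theta'$ and $i$. For each $\omega$ with $P_\omega\theta'\ne0$, we have $\|z'\|\ge1$. Markov's inequality and (A2), applied to $m^3z'$, show that (10) has probability at most $e^{1/2}(m^6/K)^{-m/2}$. There are $e^H\le m^{m/2}$ patterns. So the probability that (10) holds for some $\omega$ is at most $m^{-2m}$.

These events are independent over $i$. Let $n=\lfloor9d/m\rfloor+1$. The probability that some $\theta'$ has $n$ such individuals is at most
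$$
m^{8d}(Nm^{-2m})^n\le m^{8d-mn}\le m^{-d}\to0.\qquad∎
$$

### A.4 Proof of Theorem 1 and Corollary 1

*Step 1: a uniform bound on a cube.* Let $\Theta=\{\theta\in[-R,R]^d:\rho(\theta)\ge t\}$. This set has an $m^{-2}$-net, contained in $\Theta$, with at most $(1+2m^7\sqrt d)^d\le m^{9d}$ points. Take $A\ge20/c_3$. At each net point, Lemma 5 gives
$$
P\Big\{\sum_i\big(\bar F_i(\theta)\wedge T\big)\le2c_3NM\Big\}\le e^{1-c_3NM/2}\le e\,m^{-10d}.
$$
With probability tending to one, none of these events occurs. From now on we work on that event, on $\mathcal E$, and on the events of Lemmas 4 and 6.

We have $F_i\ge\bar F_i$. By Lemma 1, moving to the nearest net point changes $\sum_i(F_i\wedge T)$ by at most $NC_2\sqrt{m(m+d)}\,m^{-2}=o(NM)$. Therefore
$$
\sum_i\big(F_i(\theta)\wedge T\big)\ge c_3NM\qquad\text{for all }\theta\in\Theta.\tag{11}
$$

*Step 2: the whole parameter space.* Let $\rho(\theta)\ge t$, and obtain $\bar\theta$ by clipping each coordinate of $\theta$ to $[-R,R]$. Either $\bar\theta=\theta$ or $\rho(\bar\theta)\ge R-K$. In both cases $\bar\theta\in\Theta$.

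Suppose $i$ is not exceptional for $\theta$ and $F_i(\theta)\le T$. A minimizing pattern $\omega$ then has $\|P_\omega\theta\|_\infty\le R$. Hence $P_\omega\bar\theta=P_\omega\theta$, and $F_i(\bar\theta)\le F_i(\theta)$. It follows that every non-exceptional individual satisfies $F_i(\theta)\ge F_i(\bar\theta)\wedge T$.

An exceptional individual satisfies $F_i(\theta)\ge-C_1m\ge(F_i(\bar\theta)\wedge T)-T-C_1m$. By (11) and Lemma 6,
$$
\sum_iF_i(\theta)\ge c_3NM-\frac{9d}m(T+C_1m)\ge20d\log m-Cd>0 .
$$

The function $\sum_iF_i$ is continuous, and it is nonpositive at $\theta^0$. By (6), $Q_\lambda$ attains its minimum, and every minimizer satisfies $\rho(\theta)<t$.

*Step 3: minimizers near the truth.* Take any minimizer, and relabel it so that $\|\theta-\theta^0\|<t$. By Lemma 1, passing from $\theta^0$ to $\theta$ changes each $f_i(v_i(\omega,\cdot))\wedge T$ by at most $C_2\delta\Lambda\le c_2\Lambda/3$. Since $c_2\Lambda\le T$, Lemma 4 and $f_i(0)\le0$ give
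$$
f_i(v_i(\omega_i^0,\theta))\le c_2\Lambda/3<2c_2\Lambda/3\le f_i(v_i(\omega,\theta))\qquad(\omega\ne\omega_i^0).
$$
So $\omega_i^0$ is the only optimal pattern for individual $i$.

The residual $r_i=\varepsilon_i-W_iv_i(\omega_i^0,\theta)$ satisfies
$$
\|X_i^Tr_i\|_\infty\le\lambda/2+C_1\sqrt{m(m+d)}\,t\le3\lambda/4 .
$$
Consequently
$$
\|r_i-X_iu\|^2+2\lambda\|u\|_1\ge\|r_i\|^2+\lambda\|u\|_1/2,
$$
and $u=0$ is the only optimal value of $u$. Thus $\beta_{ik}=\gamma_{kj}$ for $i\in\mathcal G_k^{(j)}$, and $\min Q_\lambda=L^{or}(\theta)$.

Every value of $L^{or}$ is a value of $Q_\lambda$, so $\theta$ minimizes $L^{or}$. Conversely, every minimizer of $L^{or}$ yields a global minimizer of $Q_\lambda$, and therefore lies in the bounded set $\{\rho<t\}$. The minimizers of $L^{or}$ form an affine subspace, so there is only one. This proves Theorem 1.

Finally, $\|\hat\theta^{or}-\theta^0\|<t\le1/(4K)$. By (A4), the estimated levels of each covariate, including zero, are distinct. This proves Corollary 1. ∎

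### A.5 Proof of Theorem 2

Again take $\alpha^0=0$. Fix the labels of the $\lfloor N/2\rfloor$ individuals with the largest $J_i$, spreading them as evenly as possible over the levels of each covariate. Each subgroup then has at least $\lfloor N/(2B_k)\rfloor\ge N/(4B_k)$ members.

The remaining individuals form a set $\mathcal F$. Their patterns can be chosen freely without leaving $\mathcal W$, and
$$
\sum_{i\in\mathcal F}e^{-J_i}\ge Ne^{-J}/2.
$$
It suffices to bound the Bayes probability of success under a prior on these patterns.

*Suppose $\log N\ge(1+\kappa)J$.* Independently for $i\in\mathcal F$, choose the pattern uniformly from a pair $\omega,\omega'$ attaining $J_i$. Put $Y_i=\|W_i(P_\omega-P_{\omega'})\theta^0\|^2/8$, so that $Ee^{-Y_i}=e^{-J_i}$. With $\Phi$ the standard normal distribution function, the Bayes error for individual $i$ is $\pi_i=E\Phi(-\sqrt{2Y_i})$.

The bound $\Phi(-x)\ge ce^{-x^2/2}/(1+x)$ for $x\ge0$, together with (2), gives
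$$
\pi_i\ge\frac c{\sqrt m}\,E\big[e^{-Y_i}1\{Y_i\le J_i+1\}\big]\ge\frac c{\sqrt m}(1-e^{-1})e^{-J_i}.
$$
By independence, the best probability of recovering all patterns is
$$
\prod_{i\in\mathcal F}(1-\pi_i)\le\exp(-cm^{-1/2}e^{\kappa J})\to0.
$$

*Suppose $H\ge(1+\kappa)\frac m2\log m$.* Give one individual $i\in\mathcal F$ a uniform pattern, and fix all other patterns. The data of the other individuals are then uninformative. Since $E\|y_i\|^2\le K^3mp+m\le CmH$, the vector $y_i$ lies outside the centered ball of squared radius $mH\log m$ with probability at most $C/\log m$.

This ball has volume at most $(2\pi eH\log m)^{m/2}$. Given $W_i$ and the pattern, the density of $y_i$ is at most $(2\pi)^{-m/2}$. Integrating over the disjoint decision regions bounds the success probability by
$$
C/\log m+e^{-H}(eH\log m)^{m/2}.
$$
The second term decreases in $H$ for $H\ge m/2$. At $H=(1+\kappa)\frac m2\log m$ it is at most $(Cm^{-\kappa}\log^2m)^{m/2}$, which tends to zero. ∎

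### A.6 Proofs of Corollary 2 and Proposition 1

*Corollary 2.* Remark 1(b) applies, $H=p\log2$, and (5) gives $J=\frac m2\log\{1+\Delta^2/(4\sigma^2)\}$.

In case (i), either $p\le m$ or $\log p\sim\log m$. In both situations (3) holds with a smaller value of $\kappa$. Condition (4) follows from $\lambda\ge A'm$, $\log(Nm)\le Cm$, $d\le Km\log m$ and $N/\log^3m\to\infty$.

In case (ii), either $\log N\ge J/(1-\kappa)$ or $m\le(1-\kappa)2p/\log_2(2p)$. The latter implies $p\ge m$ for large $m$, and hence $H\ge(1-\kappa)^{-1}\frac m2\log m$. Theorem 2 applies. ∎

*Proposition 1.* Let $\beta_i^0=0$, and consider a point with $\beta_i=0$. Moving $\beta_{ik}$ to $x$ changes $Q_\lambda$ by at most
$$
-x\,x_{ik}^T\varepsilon_i+\tfrac12x^2\|x_{ik}\|^2+\lambda|x|.
$$
Local minimality therefore requires $|x_{ik}^T\varepsilon_i|\le\lambda$.

In the constant design these scores are independent $N(0,m)$. In the Gaussian design, given the errors, they are independent $N(0,\|\varepsilon_i\|^2)$. By Markov's inequality, with probability tending to one at least $N/4$ of the null individuals have $\|\varepsilon_i\|^2\ge m/2$.

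In either design, the probability that all the scores are at most $\lambda$ in absolute value is bounded by
$$
o(1)+\big\{1-2\Phi\big(-\sqrt{\log(Np)}\big)\big\}^{Np/4}.
$$
This tends to zero, because $\Phi(-\sqrt{\log(Np)})=(Np)^{-1/2+o(1)}$. ∎
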